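# A Counterexample and Sharp Ergodicity Conditions for Combocontinuous Adaptive MCMC Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies adaptive MCMC algorithms with bounded jumps, bounded densities and a compact parameter set, which adapt only inside a compact region and satisfy the boundary conditions of Craiu et al. [5]. Rosenthal and Yang [10] state that Diminishing Adaption makes such an algorithm converge whenever its target density is continuous and positive and its proposal densities are "combocontinuous". We show that a discontinuity at one state can destroy convergence, however small and however rare the adaptions are. We then replace continuity in the state by a bound on the volume $F(t)$ of the states whose worst acceptance probability is at most $t$. Under Diminishing Adaption, $\int_0^1F(t)t^{-2}dt<\infty$ suffices. For adaptions of size $O(1/n)$ and targets locally bounded above and below, $F(t)=o(t)$ suffices. Examples with smooth pieces show that neither bound can be weakened.

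## 1 Introduction

An adaptive Markov chain Monte Carlo (MCMC) algorithm uses its own output to tune its transition kernel (see e.g. [6]). Roberts and Rosenthal [9] proved that such an algorithm converges if it satisfies Diminishing Adaption and Containment. The user controls the first condition, so the difficulty lies in the second.

Craiu et al. [5] obtained Containment for algorithms which have bounded jumps, adapt only in a bounded region, and have jointly continuous densities. Rosenthal and Yang [10, Theorem 1] extended this statement to *combocontinuous* densities, which are assembled from finitely many continuous pieces. More recently, Chotard [4] replaced compactness by tightness of the states and parameters, again for densities which are continuous in the state. Other results use drift conditions which hold simultaneously for the different kernels (e.g. [1, 2, 3]).

In this paper, we ask how much of the continuity in [5] can be given up. The answer has three parts.

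First, for Metropolis-Hastings algorithms, Theorem 1 of [10] is false as stated. We construct an algorithm on $\mathbb R$ which meets all of its hypotheses, and whose proposal density is discontinuous only at the state $0$. Its sample path converges to $0$ with probability as near to one as we like. The adaptions can be made to obey any prescribed bounds, provided that infinitely many of the bounds are non-zero. The main application in [10], the Bounded Adaption Metropolis algorithm, remains valid.

Second, we keep the other hypotheses of [10] and remove continuity in the state altogether. In its place we bound the volume of the states at which some kernel rarely moves. It is enough that the longest mean holding time be an integrable function of the state. If the adaptions have size $O(1/n)$, and the target density is locally bounded above and below, then a weak-$L^1$ condition is enough.

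Third, both conditions are sharp among bounds on that volume, even for a scalar tuning parameter and two infinitely differentiable pieces.

Failures of Diminishing Adaption without Containment are known [1, 7]; in [7] the process escapes to infinity. The example in [3] adapts rarely, but by amounts which do not diminish. Closest in spirit to ours is Example 1 of [5], where an adversary steers the process towards ever slower parts of a bounded set. That adversary need not use kernels which preserve the target. To our knowledge, neither a counterexample to [10] nor the two thresholds above have appeared before.

Sections 2 to 4 give the background and assumptions. Section 5 states the results, and Section 6 applies them to the algorithms of [10]. Sections 7 and 8 prove the lemmas behind the positive result, and Sections 9 and 10 construct the counterexamples.

## 2 Background about Adaptive MCMC

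Let $\pi$ be a probability distribution on a state space $\mathcal X$. Let $\{P_\gamma\}_{\gamma\in\mathcal Y}$ be Markov kernels, each with stationary distribution $\pi$ and each Harris ergodic:
$$\Delta_n(x,\gamma):=\|P_\gamma^n(x,\cdot)-\pi\|\to0\qquad\text{for all }x\in\mathcal X .$$
Here $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. An adaptive algorithm is a process $(X_n,\Gamma_n)$, adapted to a filtration $\{\mathcal H_n\}$, such that
$$\mathbf P(X_{n+1}\in A\mid\mathcal H_n)=P_{\Gamma_n}(X_n,A).$$
It *converges* if
$$\|\mathcal L(X_n)-\pi\|\to0. \tag{2.1}$$

The size of the $n$th adaption is
$$\rho_n=\sup_{x\in\mathcal X}\|P_{\Gamma_{n+1}}(x,\cdot)-P_{\Gamma_n}(x,\cdot)\| .$$
*Diminishing Adaption* means that $\rho_n\to0$ in probability. *Containment* means that, for each $\epsilon>0$, the sequence $M_\epsilon(X_n,\Gamma_n)$ is bounded in probability, where $M_\epsilon(x,\gamma)=\inf\{n\ge1:\Delta_n(x,\gamma)\le\epsilon\}$. By [9, Theorem 2], the two conditions together imply (2.1).

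## 3 Combocontinuous Densities

Let $(\mathcal X,\eta)$ be a separable metric space. Let $\lambda$ be a non-atomic Borel measure which is finite on bounded sets, and let $\pi$ have density $g$ with respect to $\lambda$. On $\mathbb R^d$ we always use Euclidean distance and Lebesgue measure.

Following [10], a family $q_\gamma(x,y)$ is *truncated combocontinuous* if
$$q_\gamma(x,y)=\beta_{\gamma,I(x)}(x,y)\,\mathbf 1(\eta(x,y)\le D),$$
where $I:\mathcal X\to\{1,\dots,m\}$ is measurable and each *piece* $\beta_{\gamma,i}(x,y)\ge0$ is jointly continuous in $(x,y,\gamma)$. Write $T_i=\{x:I(x)=i\}$.

The Metropolis-Hastings kernel with proposal (sub)density $q_\gamma$ has the form
$$P_\gamma(x,dy)=w_\gamma(x,y)\lambda(dy)+(1-a_\gamma(x))\delta_x(dy),\qquad a_\gamma(x)=\int w_\gamma(x,y)\lambda(dy), \tag{3.1}$$
with $w_\gamma(x,y)=\min\{q_\gamma(x,y),\,g(y)q_\gamma(y,x)/g(x)\}$. On $T_i$, the acceptance probability $a_\gamma$ agrees with
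$$a_{\gamma,i}(x)=\int_{\eta(x,y)\le D}\min\Big\{\beta_{\gamma,i}(x,y),\ \frac{g(y)}{g(x)}\beta_{\gamma,I(y)}(y,x)\Big\}\lambda(dy). \tag{3.2}$$

**Remark.** The proof in [10] applies Dini's Theorem on each closure $\overline{T_i}$. The last paragraph of the proof of its Lemma 5 therefore needs $(1-a_{\gamma,i}(x))^n\to0$ on $\overline{T_i}$. Harris ergodicity gives this only on $T_i$. Our counterexamples have $a_{\gamma,i}(x)=0$ at a point of $\overline{T_i}\setminus T_i$.

## 4 Set-Up and Assumptions

Throughout, $\mathcal Y$ is a compact metric space. We fix a compact set $K\subset\mathcal X$, a starting point $X_0=x_0\in K$, and a Harris ergodic kernel $P$ with stationary distribution $\pi$. Let $K_r$ be the set of points at distance at most $r$ from $K$. The first four assumptions are those of [5, 10].

**(a)** Neither $P$ nor any $P_\gamma$ moves further than a fixed distance $D$ in one step.

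**(b)** $P_\gamma(x,\cdot)=P(x,\cdot)$ for all $x\notin K$ and all $\gamma$.

**(c)** There are $M<\infty$ and a probability measure $\mu_*$ on $K_{2D}\setminus K_D$ such that $P(x,dy)\le M\mu_*(dy)$ for $x\in K_D\setminus K$ and $y\in K_{2D}\setminus K_D$.

**(d)** There are $n_*\in\mathbb N$, $\epsilon_*>0$ and a probability measure $\nu_*$ such that $P^{n_*}(x,\cdot)\ge\epsilon_*\nu_*$ for $x\in K_{2D}\setminus K_D$. Moreover, either $\nu_*=\mu_*$, or $P$ is reversible and $\mu_*$ is $\pi$ conditioned on $K_{2D}\setminus K_D$.

The remaining assumption of [10] is the following.

**(e)** The density $g$ is continuous and positive, and one of the following holds.

- **(e1)** The $P_\gamma$ have truncated combocontinuous transition densities with uniformly bounded pieces.
- **(e2)** The $P_\gamma$ are Metropolis-Hastings kernels with truncated combocontinuous proposal densities, whose pieces are uniformly bounded probability densities in $y$.

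(Section 4 of [10] does not ask for continuity of the pieces in $y$. We include it, which only strengthens our counterexamples.) Our positive result uses instead a weaker assumption.

**(e\*)** The kernels have the form (3.1), with $w_\gamma(x,y)\le W\,\mathbf 1(\eta(x,y)\le D)$ for a constant $W$. The function $w_\gamma(x,y)$ is measurable in $(x,y)$ for each $\gamma$, and continuous in $\gamma$ for each $(x,y)$.

Under (e\*), the map $\gamma\mapsto a_\gamma(x)$ is continuous by bounded convergence. It is positive, since $P_\gamma$ is Harris ergodic and $\pi$ has no atoms. Hence
$$a_*(x):=\min_{\gamma\in\mathcal Y}a_\gamma(x)>0\qquad\text{for every }x .$$
This function is measurable, being an infimum over a countable dense subset of $\mathcal Y$. Define
$$F(t)=\lambda\{x\in K_D:\ a_*(x)\le t\}.$$
Then $\int_0^1F(t)t^{-2}dt$ is finite exactly when the longest mean holding time $1/a_*$ is integrable over $K_D$.

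We say that the process *moves* at a step if its state changes.

## 5 Main Results

Our first result shows that (a)–(e) do not imply Containment, and that slowing the adaption does not help.

**Theorem 1.** *Let $0<\epsilon<1$, and let $\delta_n\ge0$ be any sequence with infinitely many non-zero terms. There is an adaptive Metropolis-Hastings algorithm on $\mathbb R$, with $\mathcal Y=[0,1]$ and a suitable starting point, such that:*

1. *it satisfies (a)–(e) and Diminishing Adaption;*
2. *its proposal density is jointly continuous in $(x,y,\gamma)$ on $\{x\ne0\}$;*
3. *$\rho_n\le\delta_n$ for every $n$; and*
4. *$\mathbf P(X_n\to0)\ge1-\epsilon$.*

*In particular, convergence (2.1) and Containment both fail.*

If $\delta_n=0$ for all large $n$, then the kernel is eventually fixed and (2.1) holds. So the condition on $\{\delta_n\}$ cannot be relaxed.

Our second result restores convergence, with no continuity in $x$ or $y$.

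**Theorem 2.** *Consider an adaptive algorithm as in Section 4 which satisfies (a)–(d) and (e\*). Suppose that either*

*(i) $\int_0^1F(t)\,t^{-2}\,dt<\infty$; or*

*(ii) $F(t)=o(t)$ as $t\to0$, the density $g$ is bounded away from $0$ and $\infty$ on $K_{2D}$, and $\rho_n\le c/(n+1)$ almost surely for all $n$ and some constant $c$.*

*Then Containment holds. Hence the algorithm converges if it satisfies Diminishing Adaption, which is automatic in case (ii).*

*Proof.* Let
$$\Lambda_N(\ell)=\mathbf P(X_{N-\ell}=X_{N-\ell+1}=\dots=X_N\in K_D).$$
Lemma 8 in Section 8 shows that each of (i) and (ii) implies
$$\lim_{\ell\to\infty}\limsup_{N\to\infty}\Lambda_N(\ell)=0. \tag{5.1}$$
Lemma 7 in Section 7 shows that (5.1) implies Containment. The last statement follows from [9]. □

Our third result shows that both conditions on $F$ are sharp.

**Theorem 3.** *Let $\varphi:(0,1]\to(0,\infty)$ be non-decreasing. In each case below there is an adaptive Metropolis-Hastings algorithm on $\mathbb R$ or $\mathbb R^2$, with $\mathcal Y=[0,1/4]$, which satisfies (a)–(e) with a $C^\infty$ target density and two $C^\infty$ pieces, and for which*
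$$F(t)=O(\varphi(t))\ \text{ as }t\to0,\qquad\limsup_{n\to\infty}\|\mathcal L(X_n)-\pi\|=1 .$$

*(i) If $\int_0^1\varphi(t)t^{-2}dt=\infty$, the algorithm can be chosen with $\rho_n\le\delta_n$ for some deterministic $\delta_n\to0$.*

*(ii) If $\limsup_{t\to0}\varphi(t)/t>0$, it can be chosen with $\rho_n\le(n+1)^{-2}$.*

Consider now all algorithms on Euclidean spaces which satisfy (a)–(e) and $F=O(\varphi)$. Theorems 2 and 3 give the following.

| Restriction on the adaption | All such algorithms converge if and only if |
|---|---|
| Diminishing Adaption | $\int_0^1\varphi(t)t^{-2}dt<\infty$ |
| $\rho_n\le c(n+1)^{-\alpha}$ for some $c$, with $\alpha\in[1,2]$ fixed | $\varphi(t)=o(t)$ |

The function $\varphi(t)=t/\log(e/t)$ separates the two rows. We do not determine the exact condition on $\varphi$ for $0<\alpha<1$ or for $\alpha>2$.

## 6 Consequences for Combocontinuous Algorithms and BAM

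Theorem 2 shows what should be added to Theorem 1 of [10].

**Corollary 4.** *Let $\mathcal X=\mathbb R^d$, and assume (a)–(e). In case (e1), Containment holds. In case (e2), it holds provided that $a_{\gamma,i}(x)>0$ for all $\gamma$, all $i$, and all $x\in\overline{T_i}\cap K_D$.*

*Proof.* In case (e1) we have $a_*\equiv1$. In case (e2), bounded convergence shows that (3.2) is continuous in $(x,\gamma)$. It is therefore bounded away from zero on the compact set $(\overline{T_i}\cap K_D)\times\mathcal Y$. In both cases $F$ vanishes near $0$, so Theorem 2(i) applies. □

The Bounded Adaption Metropolis (BAM) algorithm of [10] is defined as follows. Let $K_0\subset\mathbb R^d$ be a bounded Borel set, let $\mathcal Y$ be a compact set of positive definite matrices, and fix $\Sigma_*\in\mathcal Y$. The Metropolis-Hastings kernel $P_\Sigma$ proposes from $N(x,\Sigma)$ if $x\in K_0$, and from $N(x,\Sigma_*)$ otherwise. It rejects all jumps longer than $D$.

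**Corollary 5.** *BAM satisfies Containment for every measurable target density which is bounded away from $0$ and $\infty$ on bounded sets.*

*Proof.* Take $P=P_{\Sigma_*}$. Let $K$ be a closed ball containing $x_0$ and every point within distance $D$ of $K_0$. Then (a), (b) and (e\*) hold. On bounded sets, $w_\Sigma(x,y)$ is bounded away from zero for $|x-y|\le D$, uniformly in $\Sigma$. So each kernel is Harris ergodic (see Section 9), every bounded set is small for $P$, and (c) and (d) hold with $\mu_*$ the conditioned target. Also, $F$ vanishes near $0$. □

## 7 Dini's Theorem in the Parameter Alone

In this section and the next, we assume (a)–(d) and (e\*). We first deal with the states outside $K_D$, using the last-exit argument of [5, Lemma 8].

**Lemma 6.** *There is a finite measure $\nu$, determined by $P$, $K$, $D$, $M$ and $\mu_*$, such that $\mathbf P(X_n\in A)\le\nu(A)$ for all $n$ and all $A\subset\mathcal X\setminus K_D$. Also, $a_*$ is bounded away from zero on $K_{2D}\setminus K_D$.*

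*Proof.* Run the chain $P$ from $\mu_*$ until it hits $K_D$. Under (c) and (d), the expected hitting time is finite [5, Corollary 13 and the proof of Theorem 5]. Let $\nu(A)$ be $M$ times the expected number of visits to $A$ before that time.

Suppose that $X_n\notin K_D$, and let $k<n$ be the last time with $X_k\in K_D$. By (a), $X_k\in K_D\setminus K$ and $X_{k+1}\in K_{2D}\setminus K_D$. Apply (c) to this step and (b) to the later steps, and sum over $k$. This gives the first claim.

For $x\in K_{2D}\setminus K_D$, we have
$$n_*a_*(x)\ge P^{n_*}(x,\mathcal X\setminus\{x\})\ge\epsilon_*\nu_*(\mathcal X\setminus\{x\}).$$
The right side is at least $\epsilon_*/2$ for all but at most one $x$. Since $a_*>0$ everywhere, the second claim follows. □

The compactness arguments of [9, 5, 10, 4] are applied to the pair $(x,\gamma)$. We apply compactness to $\gamma$ only, and integrate over $x$.

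**Lemma 7.** *Condition (5.1) implies Containment.*

*Proof.* For each $x$, the map $\gamma\mapsto P_\gamma(x,\cdot)$ is continuous in total variation, by bounded convergence. The same holds for $P^n_\gamma(x,\cdot)$ by induction, because
$$\|P_\gamma^{n+1}(x,\cdot)-P_{\gamma'}^{n+1}(x,\cdot)\|\le\|P_\gamma^{n}(x,\cdot)-P_{\gamma'}^{n}(x,\cdot)\|+\int P^n_{\gamma'}(x,dy)\,\|P_\gamma(y,\cdot)-P_{\gamma'}(y,\cdot)\| .$$
So $\Delta_n(x,\cdot)$ is continuous on $\mathcal Y$. It is non-increasing in $n$ [8, Proposition 3(c)] and tends to zero. By Dini's Theorem, $\max_\gamma\Delta_n(x,\gamma)\to0$ for each $x$.

Fix $\epsilon>0$. The measurable sets $A_m=\{x:\max_\gamma\Delta_m(x,\gamma)>\epsilon\}$ then decrease to the empty set. At any one step, the probability of a move into a set $A$ is at most $W\lambda(A)$. Hence, for $N\ge\ell$,
$$\mathbf P(M_\epsilon(X_N,\Gamma_N)>m)\le\mathbf P(X_N\in A_m)\le\nu(A_m)+\Lambda_N(\ell)+\ell W\lambda(A_m\cap K_D).$$
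By (5.1), we can choose $\ell$ so that the middle term is small for all large $N$. We then choose $m$ so that the other two terms are small. The finitely many remaining values of $N$ are handled by increasing $m$. □

## 8 Lemma About Holding Times

**Lemma 8.** *Each of the conditions (i) and (ii) of Theorem 2 implies (5.1).*

*Proof.* Under (i), decomposing according to the last move gives
$$\Lambda_N(\ell)\le(1-a_*(x_0))^N+W\sum_{j\ge\ell}\int_{K_D}(1-a_*)^j\,d\lambda=(1-a_*(x_0))^N+W\int_{K_D}\frac{(1-a_*)^\ell}{a_*}\,d\lambda .$$
Then (5.1) follows by dominated convergence.

Now assume (ii). The last integral may be infinite, so we must use the stationarity of $\pi$. We do so by comparing each excursion among the slow states with an excursion under a frozen kernel. Below, $C$ denotes finite constants which do not depend on $\gamma$ or on any time index.

*First, we bound the integral of $a_*^{-3/4}$ against densities of small mass.* Put
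$$\Psi(u)=\sup\Big\{\int_{K_D}f\,a_*^{-3/4}\,d\lambda:\ 0\le f\le W,\ \int_{K_D}f\,d\lambda\le u\Big\}.$$
The function $\omega(t)=\sup_{0<s\le t}F(s)/s$ is bounded, and tends to $0$ as $t\to0$. A dyadic decomposition gives
$$\int_{K_D\cap\{a_*\le t\}}a_*^{-3/4}d\lambda\le\sum_{k\ge0}F(2^{-k}t)(2^{-k-1}t)^{-3/4}\le C\omega(t)t^{1/4}.$$
So $a_*^{-3/4}$ is integrable over $K_D$, and $\Psi(u)\le ut^{-3/4}+C\omega(t)t^{1/4}$ for all $t>0$. Take $t=u$, and then $t=Lu$ with $L$ arbitrarily large. This yields
$$\Psi(u)\le Cu^{1/4}\ \text{ for all }u>0,\qquad\Psi(u)=o(u^{1/4})\ \text{ as }u\to0. \tag{8.1}$$

*Second, we bound the excursions under arbitrary adaption.* By (8.1) and Lemma 6, there is $\theta\in(0,1)$ such that $\Psi(u)\le u^{1/4}/2$ for $u\le\theta$, and $a_*\ge\theta$ on $K_{2D}\setminus K_D$. Let
$$S=\{x\in K_D:a_*(x)<\theta\},\qquad G=K_{2D}\setminus S .$$
Thus $a_*\ge\theta$ on $G$. Define $V=a_*^{-3/4}$ on $S$ and $V=V_0$ on $G$, where
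$$V_0=\max\Big\{\theta^{-3/4},\ 2W\theta^{-1}\int_Sa_*^{-3/4}d\lambda\Big\}.$$
Then $V\ge a_*^{-3/4}$ on $K_{2D}$, and
$$\int_Sw_\gamma(x,y)V(y)\lambda(dy)\le\tfrac12a_\gamma(x)V(x),\qquad x\in K_{2D},\ \gamma\in\mathcal Y. \tag{8.2}$$
For $x\in G$, this follows from the choice of $V_0$. For $x\in S$, apply the definition of $\Psi$ to $f=w_\gamma(x,\cdot)a_*(x)/a_\gamma(x)$, with $u=a_*(x)$.

Call a move an *exit* if it lands outside $S$, wherever it starts. We claim that, on $\{X_n\in K_{2D}\}$,
$$\mathbf P(\text{no exit in the next }j\text{ steps}\mid\mathcal H_n)\le2V(X_n)\,j^{-3/4}. \tag{8.3}$$
Let $Y_0=X_n,Y_1,\dots$ be the successive states occupied before the first exit. Let $L_0,L_1,\dots$ be the times spent at them. Given the past on arrival at $Y_k$, the mean of $L_k$ is at most $1/a_*(Y_k)$. By Jensen's inequality, the conditional mean of $L_k^{3/4}$ is then at most $V(Y_k)$.

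Summing (8.2) over the possible times of the next move shows that the conditional mean of $V(Y_{k+1})$ is at most $V(Y_k)/2$. Here $V(Y_{k+1})$ counts as zero if that move is an exit. Therefore
$$\mathbf E\Big[\Big(\sum_kL_k\Big)^{3/4}\,\Big|\,\mathcal H_n\Big]\le\mathbf E\Big[\sum_kL_k^{3/4}\,\Big|\,\mathcal H_n\Big]\le2V(X_n),$$
and (8.3) follows from Markov's inequality.

*Third, we obtain a better bound for a frozen kernel.* Let $R_\gamma$ be $P_\gamma$ killed at exits:
$$R_\gamma f(x)=(1-a_\gamma(x))f(x)+\int_Sw_\gamma(x,y)f(y)\lambda(dy),\qquad x\in K_{2D}.$$
By (8.2), $R_\gamma V\le V$, so $R_\gamma^iV$ is non-increasing in $i$. For $f\ge0$ we have
$$R_\gamma f\le(1-\theta)f\mathbf 1_G+P_\gamma(f\mathbf 1_S).$$
Since $\pi$ is stationary, it follows that
$$\int_{K_{2D}}R_\gamma f\,d\pi+\theta\int_Gf\,d\pi\le\int_{K_{2D}}f\,d\pi .$$
As in the proof of Kac's formula, we apply this to $f=R^i_\gamma V$ for $0\le i\le m$, and add. This gives
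$$\theta(m+1)\int_GR_\gamma^mV\,d\pi\le\int_{K_{2D}}V\,d\pi .$$
By the bounds on $g$, there is thus a constant $C_0$ with
$$W\int_GR_\gamma^mV\,d\lambda\le\frac{C_0}{m+1},\qquad m\ge0,\ \gamma\in\mathcal Y. \tag{8.4}$$

*Fourth, we transfer this bound to the adaptive process.* Fix $n\ge1$. Let $E_{n,i}$ be the event that the step from time $n-1$ to time $n$ is a move into $G$, and that none of the next $i$ steps is an exit. Write
$$p_i=\mathbf P(E_{n,i}),\qquad s_i=\mathbf E[V(X_{n+i});E_{n,i}].$$
The $s_i$ are non-increasing, and $s_0\le V_0$. Applying (8.3) at time $n+\lfloor i/2\rfloor$ gives
$$p_i\le C\,s_{\lfloor i/2\rfloor}\,i^{-3/4},\qquad i\ge1. \tag{8.5}$$

Set $\gamma=\Gamma_{n-1}$ and $\delta=c/n$. For every $x$, we have $\|P_{\Gamma_{n+i}}(x,\cdot)-P_\gamma(x,\cdot)\|\le(i+1)\delta$. This bounds both $|a_{\Gamma_{n+i}}(x)-a_\gamma(x)|$ and $\int(w_{\Gamma_{n+i}}-w_\gamma)_+(x,y)\lambda(dy)$. Hence, for $0\le f\le V$,
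$$(R_{\Gamma_{n+i}}-R_\gamma)f\le(i+1)\delta\,V+\Psi((i+1)\delta). \tag{8.6}$$

Consider the numbers $\mathbf E[(R_\gamma^{m-i}V)(X_{n+i});E_{n,i}]$ for $0\le i\le m$. The last one is $s_m$. The first is at most $C_0/(m+1)$ by (8.4), because $\gamma$ is determined before $X_n$ is drawn. Their successive differences are bounded by (8.6), with $f=R_\gamma^{m-i-1}V$. Therefore
$$s_m\le\frac{C_0}{m+1}+\sum_{i<m}\big[(i+1)\delta\,s_i+\Psi((i+1)\delta)\,p_i\big]. \tag{8.7}$$

Let $m_n=\lfloor n^{1/3}\rfloor$ and $e_n=\max_{m\le m_n}(s_m-C_0/(m+1))_+$. For $i\le m_n$, this definition and (8.5) give
$$s_i\le\frac{C_0}{i+1}+e_n,\qquad p_i\le C(i+1)^{-7/4}+Ce_n(i+1)^{-3/4}.$$
Substitute these into (8.7), and use (8.1) together with $m_n\delta\to0$. As $n\to\infty$, we obtain
$$e_n\le C_0m_n\delta+o(\delta^{1/4})\sum_{i\ge0}(i+1)^{-3/2}+e_n\big(m_n^2\delta+C\delta^{1/4}m_n^{1/2}\big).$$
The last bracket is $O(n^{-1/12})$, and $m_n\delta=O(n^{-2/3})$. So $e_n=o(n^{-1/4})$.

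For $i>m_n$ we have $s_i\le s_{m_n}\le C_0n^{-1/3}+e_n$, which is also $o(n^{-1/4})$. By (8.5), there are thus numbers $\kappa_n\to0$ such that
$$\mathbf P(E_{n,i})\le Ci^{-7/4}+\kappa_n\,n^{-1/4}\,i^{-3/4}\qquad\text{for all }n,i\ge1. \tag{8.8}$$

*Lastly, we sum over the final exit.* Suppose that $X_{N-\ell}=\dots=X_N\in K_D$, with $\ell\ge1$. Either there is no exit up to time $N$, or the last exit arrives at some time $n\le N-\ell$. In the second case $X_n\in G$, because $X_n\notin S$, and $X_n$ either equals $X_N$ or is followed by a move into $S$. So (8.3) and (8.8) give
$$\Lambda_N(\ell)\le2V(x_0)N^{-3/4}+C\ell^{-3/4}+\sum_{n=1}^{N-1}\kappa_n\,n^{-1/4}(N-n)^{-3/4}.$$
The weights $n^{-1/4}(N-n)^{-3/4}$ have bounded sum, and each tends to zero as $N\to\infty$. Since $\kappa_n\to0$, the last term tends to zero. This proves (5.1). □

## 9 Proof of Theorem 1

All of our examples share the following ingredients. The state space is $\mathbb R^d$, the jump bound is $D=1$, and $K=\{|x|\le3\}$. The target density $g$ is smooth, positive, and constant on $K$.

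We use two smooth, symmetric, compactly supported probability densities. The *short step* density $b$ is positive exactly on $\{|z|<1/2\}$. The *long step* density $\psi$ vanishes on $\{|z|\le3/4\}$.

The fixed kernel $P$ is the random-walk Metropolis kernel with increment density $b$. It is reversible, and all bounded sets are small for it. So (c) and (d) hold, with $\mu_*$ the conditioned target.

Every kernel below has $w_\gamma(x,y)>0$ whenever $|x-y|<1/2$. A Metropolis-Hastings kernel with this kind of local positivity is irreducible and aperiodic. It is therefore Harris ergodic, by [11, Theorem 1 and Corollary 2].

For Theorem 1, take $d=1$, and let $\psi$ be supported in $\{3/4\le|z|\le1\}$. The idea is to open a "gate" from a tiny neighbourhood of the current state to a much larger interval nearer to $0$. Reversibility then makes a return through the gate very unlikely.

*The constants.* For $k\ge0$, let $I_k=[2^{-k-1}/10,\,2^{-k}/10]$, and let $C_k$ be its closed middle third. Let $f_k$ be a continuous probability density supported in $C_k$, and note that $\|f_k\|_\infty\ge1$. Put $\zeta_k=\epsilon2^{-k-2}$.

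Starting from $n_0=0$, choose $u_k>0$ and then $n_{k+1}>n_k$ recursively, so that
$$u_k\|f_{k+1}\|_\infty\le2^{-k-3},\qquad2u_k\le\delta_{n_k-1}\ \ (k\ge1),$$
$$\delta_{n_{k+1}-1}>0,\qquad(1-u_k)^{\ell_k}\le\zeta_k,\quad\text{where }\ell_k=n_{k+1}-n_k .$$
Next, choose widths $0<m_k\le|I_k|/3$ with
$$m_k\|f_{k+1}\|_\infty\le\tfrac13\min\{\zeta_k/\ell_k,\ \zeta_{k+1}/\ell_{k+1}\}. \tag{9.1}$$
Finally, choose a continuous $h:\mathbb R\to[0,1]$ which vanishes exactly at $0$, equals $1$ for $|x|\ge1/5$, and satisfies
$$h\le\zeta_k/(3\ell_k)\quad\text{on }I_k\cup I_{k+1},\qquad k\ge0. \tag{9.2}$$

*The kernels.* For the moment, use the compact parameter set $\mathcal Y_0=\prod_{k\ge0}(C_k\times[0,u_k])$, with elements $\gamma=(c_k,v_k)_{k\ge0}$. Let $t_k(z)=(1-|z|/m_k)_+$, and define
$$J_\gamma(x,y)=\sum_{k\ge0}v_k\big[t_k(x-c_k)f_{k+1}(y)+t_k(y-c_k)f_{k+1}(x)\big].$$
We call the $k$th term *gate $k$*. The series converges uniformly, so $J$ is bounded and jointly continuous. It is symmetric in $(x,y)$, and vanishes unless $x,y\in(0,1/10)$. The integral of gate $k$ over $y$ is
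$$v_k\big[t_k(x-c_k)+m_kf_{k+1}(x)\big]\le2u_k. \tag{9.3}$$
Since $\sum_k2u_k\le1/2$, the function $r_\gamma(x)=1-h(x)-\int J_\gamma(x,y)dy$ is non-negative by (9.2). It is jointly continuous, and vanishes for $|x|\ge1/5$.

Define the pieces
$$\beta_{\gamma,1}(x,y)=h(x)b(y-x)+J_\gamma(x,y)+r_\gamma(x)\psi(y-x),\qquad\beta_{\gamma,2}(x,y)=b(y-x).$$
Use the first on $T_1=\mathbb R\setminus\{0\}$, and the second on $T_2=\{0\}$. Both vanish for $|y-x|\ge1$, so the truncation has no effect.

A long step is proposed only from $(-1/5,1/5)$, and it leaves that interval. It cannot be reversed, so it is always rejected. Hence
$$w_\gamma(x,y)=\min\{\bar h(x),\bar h(y)\}\,b(y-x)+J_\gamma(x,y),\qquad x,y\in K,$$
where $\bar h=h$ except that $\bar h(0)=1$. For $x\notin K$ the kernel agrees with $P$. Thus (a)–(e) hold, and so does part 2 of the theorem.

*The adaption.* Start at any $x_0\in C_0$, with every $v_k=0$. At time $n_k$, if $X_{n_k}\in C_k$, set $c_k=X_{n_k}$ and $v_k=u_k$. Make no other changes. By (9.3), we have $\rho_{n_k-1}\le2u_k\le\delta_{n_k-1}$ for $k\ge1$, and all other $\rho_n$ vanish. This proves part 3 and Diminishing Adaption.

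*The trajectory.* Suppose that $X_{n_k}\in C_k$, and consider the next $\ell_k$ steps. During them, all gates after the $k$th are closed. While the process is at $c_k$, it moves through gate $k$ with probability $u_k$ per step, landing in $C_{k+1}$.

Every other move from $c_k$ is a short step or a return through gate $k-1$. Every move from a point of $C_{k+1}$ is a short step or a return through gate $k$. By (9.1)–(9.3), these unwanted moves have probability per step at most
$$\sup_{I_k\cup I_{k+1}}h+m_{k-1}\|f_k\|_\infty+m_k\|f_{k+1}\|_\infty\le\zeta_k/\ell_k,$$
where $m_{-1}=0$.

So, with conditional probability at least $1-(1-u_k)^{\ell_k}-\zeta_k\ge1-2\zeta_k$, the process moves exactly once in these $\ell_k$ steps, and $X_{n_{k+1}}\in C_{k+1}$. This happens for every $k$ with probability at least $1-\sum_k2\zeta_k=1-\epsilon$, and then $X_n\to0$. This proves part 4.

*The parameter set.* By the Hahn–Mazurkiewicz theorem, there is a continuous map from $[0,1]$ onto the Hilbert cube $\mathcal Y_0$. Index the kernels through this map, and let $\Gamma_n$ be the least preimage of the parameter chosen above. This choice is measurable, and it changes neither $\{X_n\}$ nor $\{\rho_n\}$.

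Since $\pi(\{0\})=0$, part 4 rules out (2.1). By [9], Containment fails too. □

**Remark.** In this example the kernels $P_{\Gamma_n}$ converge, uniformly in total variation, to a member of the family. So even the limiting kernel is Harris ergodic.

## 10 Proof of Theorem 3

We keep $g$, $b$, $\psi$, $K$, $D$ and $P$ as described at the start of Section 9, and take any $x_0\in K$.

### 10.1 A family with two smooth pieces

Let $Z$ be the union of the two open balls of radius $1/10$ centred at $0$ and at $(1,0,\dots,0)$. Let $T\subset Z$ be a Borel set. Let $h:\mathbb R^d\to[0,1/4]$ be smooth, and positive on $T$. For $\gamma\in[0,1/4]$, use the piece
$$(\gamma+h(x))\,b(y-x)+(1-\gamma-h(x))\,\psi(y-x)$$
for $x\in T$, and the piece $b(y-x)$ for $x\notin T$. Then (a)–(e) hold.

Write $\sigma_\gamma=\gamma+h$ on $T$, and $\sigma_\gamma=1$ off $T$. For $x,y\in K$,
$$w_\gamma(x,y)=\min\{\sigma_\gamma(x),\sigma_\gamma(y)\}\,b(y-x)+\min\{1-\sigma_\gamma(x),1-\sigma_\gamma(y)\}\,\psi(y-x)\mathbf 1(|y-x|\le1). \tag{10.1}$$
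In particular, long steps are accepted only between points of $T$.

Let $O=\{1/5<|x|<3/10\}$, which is disjoint from $Z$. We need five facts. Their constants do not depend on $T$, on $h$, or on the adaption rule.

**(F1)** $\rho_n\le2|\Gamma_{n+1}-\Gamma_n|$.

**(F2)** There is $c_0>0$ such that $a_*\ge c_0h$ on $T$, and $a_*\ge c_0$ on $K_D\setminus T$.

**(F3)** There is $b_0>0$ such that $w_\gamma(x,y)\ge b_0\gamma$ whenever $x\in O$, $y\in T$ and $|y|<1/10$.

**(F4)** For each $j$ there is $R_j$ such that $\mathbf P(|X_n|>R_j)\le1/j$ for all $n$.

**(F5)** For each $R<\infty$ and $s>0$, there are $L\in\mathbb N$ and $c>0$ such that $\mathbf P(X_{n+L}\in O\mid\mathcal H_n)\ge c$ whenever $|X_n|\le R$ and $\sigma_0(X_n)\ge s$.

Facts (F1) and (F3) follow from (10.1). Fact (F2) follows by considering the short steps which land outside $Z$. Fact (F4) follows from Lemma 6.

For (F5), let $\chi_L(x)$ be the probability that the chain $P$, started at $x$, moves at each of $L$ steps, always lands outside $Z$, and ends in $O$. The probability in (F5) is at least $s\chi_L(X_n)$. Each $\chi_L$ is continuous. The components of $Z$ have diameter $1/5$, so short steps can leave or cross them. Hence each $x$ has $\chi_L(x)>0$ for some $L$, and then for all larger $L$. Compactness of $\{|x|\le R\}$ now gives (F5).

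In each part below, we construct sets $U_j$ with $\pi(U_j)\to0$, and times $N_j\to\infty$, such that
$$\mathbf P(X_{N_j}\notin U_j)\le3/j. \tag{10.2}$$
This implies $\limsup_n\|\mathcal L(X_n)-\pi\|=1$.

### 10.2 Proof of part (ii)

Take $d=2$, and choose $\psi$ with $\psi_0:=\min_{0.9\le|z|\le1}\psi(z)>0$. The traps will be pairs of discs, between which the process moves back and forth. These moves keep $F$ small, while the truncation at distance $1$ separates the pairs from each other.

*The set $T$.* For $k\ge1$, put $z_k=2^{-k-4}$. Let $A_k$ and $B_k$ be the open discs of radius $r_k$ centred at $(0,3z_k/4)$ and $(1-2r_k,3z_k/4)$ respectively. Put $t_k=\psi_0\lambda(A_k)/2$. By the hypothesis on $\varphi$, there is $\kappa>0$ for which we can choose the radii so that
$$r_k\le z_k^2/1000,\qquad t_{k+1}\le t_k/2,\qquad\varphi(t_k)\ge\kappa t_k .$$
Let $U_j=\bigcup_{k\ge j}(A_k\cup B_k)$, and let $T=U_1$.

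Every point of $A_k$ is at distance between $0.9$ and $1$ from every point of $B_k$. If $k\ne l$ and $j=\min(k,l)$, then the squared distance from $A_k$ to $B_l$ is at least $(1-4r_j)^2+(z_j/4)^2>1$. So long steps are accepted only between $A_k$ and $B_k$ for the same $k$.

By (10.1), we have $a_*\ge t_k$ on $A_k\cup B_k$. For small $t$, let $k$ be the least index with $t_k\le t$. Using (F2) off $T$, we get
$$F(t)\le2\sum_{l\ge k}\lambda(A_l)\le\frac{8t_k}{\psi_0}\le\frac{8\varphi(t)}{\kappa\psi_0}.$$
This holds for every choice of $h$.

*The function $h$.* Below we choose $1/4=\epsilon_1>\epsilon_2>\dots>0$ with $\epsilon_j\le4^{-j^2}$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Put $h(x_1,x_2)=H(x_2)$, where
$$H(u)=\sum_{j\ge1}(\epsilon_j-\epsilon_{j+1})\,\chi\Big(\frac{u-z_{j+1}}{z_j-z_{j+1}}\Big).$$
This series converges uniformly with all its derivatives. So $H$ is smooth and non-decreasing, with $H(z_j)=\epsilon_j$.

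It follows that $\sigma_0\ge\epsilon_j$ off $U_j$. Also, if $X_n\in U_j$, then the process leaves $U_j$ at the next step with probability at most $\Gamma_n+\epsilon_j$.

*The adaption.* For $k\ge1$, *block $k$* consists of the times $2^k\le n<2^{k+1}$. On this block, put
$$\tau_n=4^{-k-2}\min\{n-2^k,\ 2^{k+1}-n\}.$$
These numbers sum to $1/64$ over the block, and to at least $1/128$ over its second half.

We group the blocks into stages. Stage $j$ consists of the blocks $k_j\le k<k_{j+1}$, with $k_1=1$. Set $\Gamma_0=\Gamma_1=0$. On block $k$ of stage $j$, set
$$\Gamma_n=\xi_k\tau_n,\qquad\xi_k=\mathbf 1(X_{2^k}\notin U_{j+1}).$$
By (F1), we have $\rho_n\le2\cdot4^{-k-2}\le(n+1)^{-2}$.

It remains to choose $k_{j+1}$ and $\epsilon_{j+1}$, given $k_j$ and $\epsilon_j$. Take $L$ and $c$ from (F5), with $R=R_j$ and $s=\epsilon_j$. Put
$$c'=\frac{c\,b_0\lambda(A_{j+1})}{256\,j}.$$
Call block $k$ *long* if $2^{k-1}\ge L$. Choose $k_{j+1}$ so that stage $j$ contains more than $2/c'$ long blocks. Then choose $\epsilon_{j+1}$ so that $2^{k_{j+1}}\epsilon_{j+1}\le1/(4j)$. The recursion is not circular, because the constants in (F3)–(F5) do not depend on $h$.

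*Non-convergence.* Suppose, for a contradiction, that $\mathbf P(X_m\notin U_j)>3/j$ at every time $m$ of stage $j$. Consider a long block $k$ of this stage.

If $\xi_k=0$, the process leaves $U_{j+1}$ during the block with probability at most $2^k\epsilon_{j+1}\le1/j$. Together with (F4), this gives
$$\mathbf P(\xi_k=1,\ |X_m|\le R_j,\ X_m\notin U_j)\ge1/j$$
throughout the block. By (F5), we then have $\mathbf P(\xi_k=1,X_m\in O)\ge c/j$ for every $m$ in its second half.

From $O$, the process next enters $A_{j+1}$ with probability at least $b_0\tau_m\lambda(A_{j+1})$, by (F3). It then stays in $U_{j+1}$ until time $2^{k+1}$ with probability at least $1-1/64-1/4>1/2$. These events are disjoint for different $m$. Hence
$$\mathbf P(X_{2^{k+1}}\in U_{j+1})\ge\mathbf P(X_{2^k}\in U_{j+1})-2^k\epsilon_{j+1}+c' .$$
The long blocks of the stage are consecutive. Summing over them gives a probability greater than $2-1/4$, which is impossible. So (10.2) holds at some time $N_j$ of stage $j$. This proves part (ii).

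**Remark.** The same adaption rule and argument apply on $\mathbb R$, with $h=H$, $U_j=(0,z_j)$ and $T=U_1$, and with $U_{j+1}$ in place of $A_{j+1}$. The bound on $F$ is then lost. What remains is a non-convergent algorithm with $\rho_n\le(n+1)^{-2}$, whose proposal density is piecewise smooth in the ordinary sense.

### 10.3 Proof of part (i)

By part (ii), we may assume that $\varphi(t)\le t$ for all small $t$. Take $d=1$, and let $h(x)=x^2$ for $|x|\le1/10$.

*The set $T$.* Put $m_k=\varphi(2^{-k})-\varphi(2^{-k-1})$, so that $m_k\le2^{-k}$ for large $k$. The set
$$\{x\in(0,1/10):\ 2^{-k}\le c_0x^2<2^{-k+1}\}$$
is an interval whose length has order $2^{-k/2}$. So, for all $k\ge k_0$ say, it contains an interval $A_k$ of length $m_k$. Let $T=\bigcup_{k\ge k_0}A_k$.

By (F2), for small $t$ we have $F(t)\le\sum_{k:\,2^{-k}\le t}m_k\le\varphi(t)$. On the other hand,
$$\infty=\int_0^{2^{-k_0}}\frac{\varphi(t)}{t^2}\,dt\le\sum_{k\ge k_0}2^k\varphi(2^{-k})\le2\sum_{k\ge k_0}2^km_k\le\frac4{c_0}\int_T\frac{dx}{h(x)} .$$
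Therefore
$$\sum_{i\ge0}\int_T(1-h(x))^i\,dx=\infty. \tag{10.3}$$
Since $T\subset(0,1/10)$, no long step is accepted. So $a_0\le h$ on $T$.

*The adaption.* Let $n_1=0$. For $n_j\le n<n_{j+1}$, set
$$\Gamma_n=\frac1{4j}\,\mathbf 1(X_n\notin T).$$
By (F1), $\rho_n\le1/(2j)$ at these times, which gives the required sequence $\delta_n\to0$.

Put $U_j=\{x\in T:h(x)<1/j\}$. Take $L$ and $c$ from (F5), with $R=R_j$ and $s=1/j$. By (10.3), we can choose $n_{j+1}$ so large that
$$\frac{c\,b_0}{4j^2}\sum_{i=0}^{n_{j+1}-n_j-L-1}\int_T(1-h(x))^i\,dx>1. \tag{10.4}$$

*Non-convergence.* Suppose that $\mathbf P(X_m\notin U_j)>3/j$ for all $n_j\le m<n_{j+1}$. By (F4) and (F5), we have $\mathbf P(X_m\in O)\ge c/j$ for $n_j+L\le m<n_{j+1}$. For these $m$, the events
$$\{X_m\in O,\ X_{m+1}=\dots=X_{n_{j+1}}\in T\}$$
are disjoint. By (F3), the $m$th of them has probability at least
$$\frac cj\cdot\frac{b_0}{4j}\int_T(1-h(x))^{n_{j+1}-m-1}dx .$$
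By (10.4), these probabilities sum to more than one, which is impossible. So (10.2) holds for some $N_j\in[n_j,n_{j+1})$. This completes the proof of Theorem 3. □
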